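# Dynamic Matching with a Continuum of Types: Minimax Regret via Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic multiway matching when agent types lie in $[0,1]^d$, their distribution is unknown, and the policy is compared at every time with the best matching in hindsight. Existing regret theory covers finitely many types. For a continuum, the standard analyses of discretization and periodic clearing give no bound below $T^{2/3}$. Following the approach of Zong and Jiang to online semi-infinite linear programming, we represent the infinite-dimensional dual variable by finitely many non-negative basis functions and update only their weights. For rewards of smoothness $\alpha\in(0,2]$, we prove that the minimax regret is $\Theta(\sqrt T)$ if $d<\alpha$, $\Theta(T^{d/(d+\alpha)})$ if $d>\alpha$, and $\Theta(\sqrt{T\log T})$ if $d=\alpha=1$. In the remaining case $d=\alpha=2$, it lies between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. The upper bounds need no assumption on the distribution, and hold under both stochastic input and random permutation.

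**Keywords:** Dynamic Matching, Minimax Regret, Semi-infinite Programming, Nonparametric Online Learning

## 1. Introduction

This paper studies how well one can learn to match agents whose types are continuous. One agent arrives in each period, with a type drawn from an unknown distribution. The decision maker may form groups of at most $k$ waiting agents, and earns a reward that depends on their types. Matches are irrevocable. At every time, the reward collected so far is compared with the best matching of the same agents in hindsight. Matching early risks poor partners, while waiting leaves reward uncollected.

Continuous types arise in several applications:

1. **Spatial Markets**: In ride pooling, a type is a location, and the value of a group depends on the distances within it.

2. **Feature-Based Platforms**: In team formation and online games, a type is a vector of skills or a learned embedding.

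3. **Streaming Optimal Transport**: With two sides and a quadratic cost, the task is to couple two streams of samples as they arrive.

With finitely many types, constant regret is attainable under a general position condition. The constants deteriorate as types are added, and they say nothing about a continuum. To our knowledge, the optimal regret for continuous types and general rewards has remained open. We study it under the stochastic input model and the random permutation model.

### 1.1 Main Results and Contributions

The fluid relaxation has one constraint for each type, so its dual variable is a function. Zong and Jiang (2026) meet this obstacle in online semi-infinite LP. They restrict the dual to combinations of a few non-negative basis functions, note that restricted duals still bound the optimum from above, and run mirror descent on the weights. We use this idea throughout.

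Matching adds a difficulty. They measure feasibility only against the basis, whereas a match must be filled with real agents. We must therefore pay both for the resolution of the basis and for the entire constraint violation. Our results are stated in terms of

$$
R(T)=\begin{cases}\sqrt T,& d<\alpha,\\ \sqrt{T\ln(eT)},& d=\alpha,\\ T^{d/(d+\alpha)},& d>\alpha.\end{cases}
$$

1. **A Dual-based Algorithm**: We run mirror descent on a multiscale non-negative basis, and keep the prices regular by letting one type stand in for another at a cost. This gives regret $O(R(T))$ for $\alpha\le1$.

2. **A Two-Stage Algorithm for Smooth Rewards**: For $1<\alpha\le2$ we learn the basis from earlier arrivals. Its cells localize both a type and the gradient of the reward. This again gives $O(R(T))$.

3. **Matching Lower Bounds**: No policy improves on $R(T)$ by more than a constant factor, except possibly by $\sqrt{\log T}$ when $d=\alpha=2$. This holds even if the distribution is known. Smoothness beyond $\alpha=2$ does not improve the exponent.

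Table 1 compares these rates with what earlier methods give. Its first two rows are our own calculations from known tools. Dual descent on $q$ cells costs $\sqrt{qT}+Tq^{-\min(\alpha,1)/d}$. Clearing the market every $B$ periods costs $B+T(B^{-1/2}+B^{-\alpha/d})$, by the rates for empirical optimal transport.

**Table 1.** Regret exponents, ignoring logarithms. Here $a=\min(\alpha,1)$.

| Method | General | $\alpha=2$, $d=1$ | $\alpha=2$, $d=2$ | $\alpha=2$, $d=3$ |
|---|---|---|---|---|
| Discretization | $\frac{d+a}{d+2a}$ | $2/3$ | $3/4$ | $4/5$ |
| Periodic clearing | $\max\{\frac23,\frac d{d+\alpha}\}$ | $2/3$ | $2/3$ | $2/3$ |
| This paper (upper and lower) | $\max\{\frac12,\frac d{d+\alpha}\}$ | $1/2$ | $1/2$ | $3/5$ |

The exponent improves whenever $d<2\alpha$. For $d\ge2\alpha$, our lower bound shows that periodic clearing already has the optimal exponent.

### 1.2 Related Literature

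**Dynamic matching with finitely many types.** Kerimov, Ashlagi and Gurvich (2024) obtain constant regret at all times under general position, and show that $\Omega(\sqrt T)$ can be unavoidable without it. Gupta (2024) and Kerimov et al. (2025) give simple constant-regret policies, and Wei, Xu and Yu (2023) allow unknown arrival rates. We borrow from Nazari and Stolyar (2019), Gupta, and Wei et al. the device of planning a match before its agents arrive, with prices proportional to signed queues.

**Spatial and feature-based matching.** The closest continuous model is that of Kanoria (2022), where two identically distributed sides are matched at a cost equal to distance. His hierarchical algorithm gives, for that problem, the scaling that corresponds to our exponent at $\alpha=1$. Chen et al. (2023) allow different distributions and smooth rewards, with all supply present at the start and a known horizon. Our use of an optimal coupling to label each arrival is related to their algorithm. Treating time as an extra coordinate in a lower bound goes back to Shor (1986).

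**Optimal transport and other tools.** The entropy argument for smooth costs is due to Chizat et al. (2020), Manole and Niles-Weed (2024), and Hundrieser, Staudt and Munk (2024). Our learned basis uses the parametrization of Minty (1962), which McCann, Pass and Warren (2012) applied to transport plans. The independence argument in Lemma 5 is the one used for conformal $p$-values (Vovk, Gammerman and Shafer 2005). Our multiscale potential is a multilevel preconditioner in the sense of Bramble, Pasciak and Xu (1990).

## 2. Problem Formulation

Types lie in a known set $\mathcal X\subseteq[0,1]^d$, and $k\ge2$ is fixed. Every tuple $\mathbf x=(x_1,\dots,x_j)\in\mathcal X^j$ with $1\le j\le k$ has a known reward $r(\mathbf x)\in[0,1]$. Unwanted tuples have reward zero. In period $t$ an agent of type $X_t$ arrives. The policy may then match any disjoint tuples of waiting agents, who leave.

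**Definition 1.** The arrivals follow one of two models.

1. **(Stochastic Input Model)** The $X_t$ are i.i.d. from an unknown distribution.
2. **(Random Permutation Model)** An unknown multiset of types, of unknown size, arrives in uniformly random order.

### 2.1 Assumptions

Norms without a subscript are Euclidean.

**Assumption 1 (Smoothness $\alpha\in(0,2]$).** For every $\mathbf x\in\mathcal X^j$ there are vectors $g_1(\mathbf x),\dots,g_j(\mathbf x)$ of norm at most $1$, equal to zero if $\alpha\le1$, such that

$$
r(\mathbf y)\ge r(\mathbf x)+\sum_{i=1}^j\Big(\langle g_i(\mathbf x),y_i-x_i\rangle-\|y_i-x_i\|^\alpha\Big)\qquad\text{for all }\mathbf y\in\mathcal X^j .
$$

After rescaling $r$, this covers $\alpha$-Hölder rewards when $\alpha\le1$, rewards with an $(\alpha-1)$-Hölder gradient when $\alpha>1$, and finite maxima of these. The sides of a market can be encoded as separated subcubes.

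Throughout, $C$ and $c$ denote positive constants that depend only on $d,\alpha,k$. Ties are broken by fixed measurable rules.

### 2.2 Performance Measure

Let $\mathrm{ALG}_t$ be the reward collected by the end of period $t$. Let $\mathrm{OPT}_t$ be the largest total reward of disjoint tuples among the first $t$ agents. The *regret* is

$$
\mathrm{Reg}_T=\max_{t\le T}\ \mathbb E[\mathrm{OPT}_t-\mathrm{ALG}_t].
$$

The maximum matters, because a policy judged at one known time could simply wait until then.

## 3. The Reduced LP via Function Approximation

For a finitely supported distribution $\mu$, the fluid relaxation and its dual are

$$
\begin{aligned}
\mathrm{LP}(\mu)&=\max_{z\ge0}\Big\{\sum_{\mathbf x}r(\mathbf x)z_{\mathbf x}:\ \sum_{\mathbf x}z_{\mathbf x}\sum_i\delta_{x_i}=\mu\Big\}\\
&=\min_u\Big\{\int u\,d\mu:\ \sum_iu(x_i)\ge r(\mathbf x)\text{ for all }\mathbf x\Big\}.
\end{aligned}\tag{1}
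$$

Tuples may repeat a type, and may be drawn from any finite set that contains the support of $\mu$. Note that $\mathrm{LP}(\mu)\le1$.

Our policies work in epochs. For $N=1,2,4,\dots$, epoch $N$ consists of arrivals $N+1,\dots,2N$, and only agents of the same epoch are matched together.

Fix a time $T$ and let $\mu$ be the empirical distribution of $X_1,\dots,X_T$. Then $\mathrm{OPT}_T\le T\cdot\mathrm{LP}(\mu)$. In both input models, given $\mu$, these $T$ agents arrive in uniformly random order. The sum of $R(N)$ over the epochs with $N<T$ is $O(R(T))$. It therefore suffices to prove, for $n=\min\{N,T-N\}$, that

$$
\mathbb E[\text{reward in the first }n\text{ periods of epoch }N\mid\mu]\ \ge\ n\,\mathrm{LP}(\mu)-C\,R(N).\tag{2}
$$

The policy does not know the support of $\mu$, so it needs a price for every type. Here and in Section 4, let $\mathcal X$ be any set with a pseudometric $D$ such that

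$$
|r(\mathbf x)-r(\mathbf y)|\le\sum_iD(x_i,y_i)\tag{3}
$$

for tuples of equal length. Partition $\mathcal X$ into $q$ cells of diameter at most $\varepsilon$, and choose one *site* in each cell. Let $V$ be the set of sites, and let $[x]$ be the site in the cell of $x$.

Our basis functions are indicators of cells and of unions of cells. A price in their span is described by a vector $p\in\mathbb R^V$. As in Zong and Jiang (2026), such prices bound the original LP from above.

**Lemma 1.** Let $\tau\ge0$, and suppose that $\sum_ip_{v_i}\ge r(\mathbf v)-\tau$ for every tuple $\mathbf v$ of sites. Then $\int p_{[x]}\,d\mu(x)\ge\mathrm{LP}(\mu)-\tau-\varepsilon$ for every $\mu$.

Indeed, (3) shows that $u(x)=p_{[x]}+\tau+\varepsilon$ is feasible in (1).

## 4. A Dual-based Mirror Descent Algorithm

The algorithm keeps *request* and *supply* tokens at the sites. An arriving agent is a supply token at its own site. The algorithm creates further tokens by three kinds of operations.

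| Operation | Tokens created | Profit $\rho$ |
|---|---|---|
| Plan $\mathbf v\in V^j$, $j\le k$ | a request at each $v_i$ | $r(\mathbf v)$ |
| Relay $(v,v')$ | a request at $v$ and a supply at $v'$ | $-D(v,v')$ |
| Phantom $v$ | a supply at $v$ | $-1$ |

A relay lets an agent at $v$ stand in for one at $v'$. A phantom writes off the plan that receives it. Let $Q_v$ be the number of requests minus the number of supplies created at $v$. Each operation changes $Q$ by a vector $a$ with $\|a\|_1\le k$.

Requests and supplies at the same site are paired permanently. Each request of a plan starts a *chain*: go to the supply paired with it, and if that supply belongs to a relay, continue from that relay's request. A chain ends at an agent, a phantom, or an unpaired request.

The prices are $p=KQ$ for a positive definite matrix $K$. Each change of $Q$ is thus a mirror descent step for the potential $\frac12p^\top K^{-1}p$.

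> **Algorithm 1: Dual-based matching**
>
> **Input:** sites $V$ and matrix $K$. Set $\tau=k^2\max_vK_{vv}$.
>
> **Settle** means: while some operation has $\rho-\langle KQ,a\rangle>\tau$, create its tokens and set $Q\leftarrow Q+a$.
>
> 1. Set $Q=0$ and settle.
> 2. For each arrival $X_t$:
>    - Create its supply token, decrease $Q_{[X_t]}$ by one, and settle.
>    - At every site, pair as many unpaired requests and supplies as possible.
>    - For each unexecuted plan whose chains all end at agents, match those agents.

Call $p\in\mathbb R^V$ *regular* if $-\tau\le p_v\le1+\tau$ and $|p_v-p_{v'}|\le D(v,v')+\tau$ for all $v,v'$. Define

$$
M=\max\{\|K^{-1}p\|_1:\ p\text{ is regular}\}.
$$

A *sample from $\mu$* is either i.i.d. from $\mu$, or drawn without replacement from a population whose empirical distribution is $\mu$.

**Theorem 1.** Under (3), Algorithm 1 settles in finitely many steps. On a sample of length $n$ from a finitely supported $\mu$,

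$$
\mathbb E[\mathrm{ALG}_n]\ge n\,\mathrm{LP}(\mu)-3M-2n(\tau+\varepsilon).
$$

Plain gradient descent has $K=\eta I$. Then $M$ is of order $q/\eta$, which leads to the first row of Table 1. Regular prices vary little at fine scales, and a better choice of $K$ exploits this.

**Definition 2.** Let $A\ge1$. The space $(\mathcal X,D)$ is *$(A,N)$-admissible* in the following cases.

1. If $d\ne\alpha$: with $J=\lfloor\alpha^{-1}\log_2(N/R(N))\rfloor$, there are nested partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots,\mathcal P_J$, where $\mathcal P_j$ has at most $A2^{jd}$ cells, each of diameter at most $A2^{-j\alpha}$.
2. If $d=\alpha$: there is a map $\xi:\mathcal X\to[0,1]$ with $D(x,y)\le A|\xi(x)-\xi(y)|$.

In the first case we take one site in each cell of $\mathcal P_J$, and use the cell indicators of all levels as the basis. We set

$$
K=\sum_{j=0}^J\eta_j\sum_{B\in\mathcal P_j}\mathbf 1_B\mathbf 1_B^\top,\qquad \eta_j=\frac{2^{j(d-\alpha)/2}}{\sqrt N}.\tag{4}
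$$

Then $p=\sum_j\sum_{B\in\mathcal P_j}w_{j,B}\mathbf 1_B$, where $w_{j,B}=\eta_j\sum_{v\in B}Q_v$. In other words, the weights follow gradient steps, with one step size for each level.

**Lemma 2.** For the matrix (4) and every $B\in\mathcal P_j$, we have $\|K^{-1}\mathbf 1_B\|_1\le2/\eta_j$.

In the second case we use the indicators of $q=\lceil N/R(N)\rceil$ equal intervals of $[0,1]$. With $\Delta$ the Laplacian of the path on $q$ vertices, we set

$$
K=R(N)^{-1}(\Delta+q^{-2}I)^{-1/2}.\tag{5}
$$

**Theorem 2.** Suppose that (3) holds and that $(\mathcal X,D)$ is $(A,N)$-admissible. With the choices above, on a sample of length $n\le N$ from a finitely supported $\mu$,

$$
\mathbb E[\mathrm{ALG}_n]\ge n\,\mathrm{LP}(\mu)-C_A\,R(N),
$$

where $C_A$ depends only on $A,d,\alpha,k$.

For $\alpha\le1$, Assumption 1 gives (3) with the metric $D(x,y)=\|x-y\|^\alpha$. Admissibility holds with dyadic cubes if $d>\alpha$, and with $\xi(x)=x$ if $d=\alpha=1$. This proves (2) for $\alpha\le1$.

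## 5. Exploiting Smooth Rewards

Now let $1<\alpha\le2$. Rounding a type to a cell of width $h$ can change a reward by order $h$, however smooth the reward is. To lose only $h^\alpha$, we adapt the basis to the market in two stages. The first solves the fluid LP on past arrivals. The second runs Algorithm 1 on the positions in that solution.

### 5.1 Learning Stage

At the start of epoch $N$, let $\hat\mu$ be the empirical distribution of the first $N$ agents. Let $(z,u)$ be an optimal primal-dual pair for (1) on the support of $\hat\mu$. Call $\mathbf x$ a *template* if $z_{\mathbf x}>0$.

A *slot* is a pair $s=(\mathbf x,i)$ consisting of a template and a position in it. Write

$$
x_s=x_i,\qquad g_s=g_i(\mathbf x),\qquad \pi(s)=z_{\mathbf x}.
$$

Then $\pi$ is a probability distribution on the finite set $\mathcal S$ of slots, and $x_s$ has law $\hat\mu$ under $\pi$. Define the value of a type in a slot, and the cost of changing slots, by

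$$
F(y,s)=u(x_s)+\langle g_s,y-x_s\rangle-3\|y-x_s\|^\alpha,
$$

$$
\ell(s,s')=4\|x_s-x_{s'}\|^\alpha+2\|g_s-g_{s'}\|^{\alpha/(\alpha-1)}.
$$

**Lemma 3.** We have $|F|\le C$. For every template $\mathbf x$ of length $j$, all types $y_1,\dots,y_j$ and all slots $s_1,\dots,s_j$,

$$
r(\mathbf y)\ge\sum_{i=1}^j\Big(F(y_i,s_i)-\ell\big(s_i,(\mathbf x,i)\big)\Big).
$$

The points $(x_s,g_s)$ lie in $\mathbb R^{2d}$. Optimality of $z$ nevertheless lets us cover them with as few cells as a $d$-dimensional set.

**Lemma 4.** There is a pseudometric $D\ge\ell$ on $\mathcal S$ such that $(\mathcal S,D)$ is $(A,N)$-admissible, with $A$ depending only on $d$ and $\alpha$.

### 5.2 Matching Stage

Let $Y_1,Y_2,\dots$ be the types in the epoch, and let $\nu_t$ be the empirical distribution of $Y_1,\dots,Y_t$. Let $\Gamma_t$ be a coupling of $\nu_t$ and $\pi$ that maximizes $\int F\,d\Gamma_t$, chosen without reference to the order of $Y_1,\dots,Y_t$. Agent $t$ receives a *ticket* $S_t\sim\Gamma_t(\cdot\mid Y_t)$, drawn with fresh randomness.

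**Lemma 5.** Let $\mu$ and $n$ be as in (2). Given $\mu$ and the first $N$ agents, the tickets $S_1,\dots,S_n$ are i.i.d. with law $\pi$. Moreover,

$$
\sum_{t=1}^n\mathbb E[F(Y_t,S_t)\mid\mu]\ge n\,\mathrm{LP}(\mu)-C\,R(N).
$$

It remains to match almost all tickets, in tuples that are close to templates. For $\mathbf s\in\mathcal S^j$ define

$$
\delta(\mathbf s)=\min\Big\{1,\ \min_{\mathbf x}\sum_{i=1}^jD\big(s_i,(\mathbf x,i)\big)\Big\},\qquad \tilde r(\mathbf s)=\frac{j-\delta(\mathbf s)}k .
$$

The inner minimum is over templates of length $j$, and is infinite if there are none. The surrogate reward $\tilde r$ takes values in $[0,1]$ and satisfies (3) on $(\mathcal S,D)$.

### 5.3 Putting It Together

> **Algorithm 2: Learn-then-match**
>
> For each epoch $N=1,2,4,\dots$:
>
> 1. If $\alpha\le1$, run Algorithm 1 on the types, tuned as in Theorem 2.
> 2. If $\alpha>1$:
>    - Solve (1) on the first $N$ agents, and construct $\mathcal S,\pi,F,D,\tilde r$.
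>    - Give each arrival a ticket.
>    - Run Algorithm 1 on the tickets with reward $\tilde r$, tuned as in Theorem 2. Whenever it matches tickets, match their holders.

**Theorem 3.** Under Assumption 1 and either input model, Algorithm 2 satisfies $\mathrm{Reg}_T\le C\,R(T)$ for every $T$.

## 6. Lower Bounds

The lower bounds use only pairs and i.i.d. arrivals. They apply to randomized policies that know $T$ and the distribution.

**Theorem 4.** For every $d\ge1$ and $\alpha\in(0,2]$, there are instances satisfying Assumption 1 on which every policy has, for all large $T$,

1. $\mathrm{Reg}_T\ge c\sqrt T$;
2. $\mathrm{Reg}_T\ge c\,T^{d/(d+\alpha)}$, if $d>\alpha$;
3. $\mathrm{Reg}_T\ge c\sqrt{T\ln T}$, if $d=\alpha=1$.

For $\alpha=2$, the rewards are restrictions of $C^\infty$ functions.

Part 1 is the finite-type phenomenon of Kerimov, Ashlagi and Gurvich (2024). We include a short proof for completeness.

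## 7. Conclusion

We treated dynamic matching with continuous types as a semi-infinite LP, and approximated its dual in a multiscale non-negative basis. Learning the basis from data extends the method to smooth rewards without any condition on the distribution. Theorems 3 and 4 determine the minimax regret up to constants for every $(d,\alpha)\ne(2,2)$. For smooth rewards in the plane they determine the exponent, and we have not closed the remaining factor of $\sqrt{\log T}$.

## Appendix A. Auxiliary Results

**Fact 1 (Bronshtein 1976).** For $0<\epsilon\le1$, the convex functions on $[0,1]^d$ that are bounded by $B$ and $B$-Lipschitz have a sup-norm $\epsilon$-cover of size at most $\exp(C_{d,B}\,\epsilon^{-d/2})$.

**Fact 2 (Dudley's bound; see von Luxburg and Bousquet 2004).** Let $\mathcal F$ consist of functions bounded by $B$, with sup-norm covering numbers $\mathcal N(\epsilon)$. If $\nu$ is the empirical distribution of $t$ i.i.d. draws from $\mu$, then for $0<\epsilon_0\le B$,

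$$
\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\nu-\mu)\Big|\le C\Big(\epsilon_0+t^{-1/2}\int_{\epsilon_0}^{2B}\sqrt{1+\ln\mathcal N(\epsilon)}\,d\epsilon\Big).
$$

The bound also holds for sampling without replacement, which does not increase the expectation of a convex function of $\nu$ (Hoeffding 1963, Theorem 4; see Gross and Nesme 2010 for the vector form).

**Fact 3 (Space-filling curves; see Milne 1980).** There is a surjection $H:[0,1]\to[0,1]^d$ with $\|H(a)-H(b)\|\le C|a-b|^{1/d}$.

**Fact 4 (Ajtai, Komlós and Tusnády 1984).** Take $n$ red and $n$ blue independent uniform points in the unit square. With probability tending to one, every red-blue perfect matching has total length at least $c\sqrt{n\ln n}$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Let $G=\max_vK_{vv}\le\tau/4$. Let $\Pi$ be the total profit of the operations so far, and put $\Psi=\Pi-\frac12Q^\top KQ$.

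*Settling terminates.* Since $|K_{vv'}|\le G$, we have $a^\top Ka\le k^2G=\tau$. So each operation performed increases $\Psi$ by

$$
\rho-\langle KQ,a\rangle-\tfrac12a^\top Ka>\tau/2 .
$$

Every operation satisfies $\rho\le\langle\mathbf 1,a\rangle$. After $t$ arrivals we therefore have $\Psi\le t+\langle\mathbf 1,Q\rangle-\frac12Q^\top KQ$. This is bounded above because $K$ is positive definite.

*Settled prices are regular.* After settling, $\rho-\langle p,a\rangle\le\tau$ for every operation. For plans, this is the hypothesis of Lemma 1, and plans of length one give $p_v\ge-\tau$. Phantoms give $p_v\le1+\tau$, and relays give $p_{v'}-p_v\le D(v,v')+\tau$. Hence

$$
\|Q\|_1\le M,\qquad Q^\top KQ=\langle Q,p\rangle\le(1+\tau)M.\tag{6}
$$

*From profit to reward.* Each token has at most one predecessor along a chain, and the requests of plans have none. So chains are finite and pairwise disjoint, and no agent is matched twice.

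By (3) and the triangle inequality, an executed plan $\mathbf v$ earns at least $r(\mathbf v)$, minus the costs of the relays on its chains, minus $\varepsilon$ per agent. Each unexecuted plan has profit at most $1$, and has a chain that ends at a phantom or at an unpaired request. There are at most $M$ unpaired requests, and each phantom has already been charged $1$ in $\Pi$. Therefore

$$
\mathrm{ALG}_n\ge\Pi-M-n\varepsilon.\tag{7}
$$

*From prices to profit.* Let $p^t$ be the settled price just before arrival $t$. That arrival changes $\Psi$ by at least $p^t_{[X_t]}-G/2$. Operations only increase $\Psi$, so

$$
\Pi\ge\Psi\ge\sum_{t=1}^np^t_{[X_t]}-nG/2.\tag{8}
$$

*Taking expectations.* We may assume $\tau\le1$, since otherwise the claim is trivial. Let $m\in\mathbb R^V$ list the masses of the cells under $\mu$, and let $m^t$ be the conditional law of $[X_t]$ given the earlier arrivals. Lemma 1 gives $\langle p^t,m\rangle\ge\mathrm{LP}(\mu)-\tau-\varepsilon$.

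For an i.i.d. sample, $m^t=m$. Without replacement, $m^t$ is the average of the vectors $e_{[x]}$ over a uniformly random subset of the population of size at least $n-t+1$. Hence

$$
\mathbb E\big[(m^t-m)^\top K(m^t-m)\big]\le\frac G{n-t+1}.
$$

The Cauchy–Schwarz inequality and (6) now give

$$
\sum_{t=1}^n\mathbb E|\langle p^t,m^t-m\rangle|\le\sum_{t=1}^n\sqrt{\frac{2MG}{n-t+1}}\le2\sqrt{2MGn}\le2M+nG .
$$

Together with (7) and (8), the shortfall from $n\,\mathrm{LP}(\mu)$ is at most $3M+n(\tau+\frac32G+2\varepsilon)$. Since $G\le\tau/4$, the theorem follows. ∎

### B.2 Proof of Lemma 2

Let $Q=K^{-1}\mathbf 1_B$, and write $Q(E)=\sum_{v\in E}Q_v$. Form the tree whose level-$i$ nodes are the cells of $\mathcal P_i$, and add a ground node above the root. Define $U(\text{ground})=0$ and

$$
U(E)=U(\text{parent of }E)+\eta_iQ(E)\qquad\text{for }E\text{ at level }i .
$$

At the leaf containing the site $v$, we have $U=(KQ)_v=\mathbf 1_B(v)$. At an internal node $E$, the quantity $Q(E)$ is the sum of $Q$ over the children of $E$. This says that $U(E)$ is a weighted average, with positive weights, of the values at its neighbors. The maximum principle gives $0\le U\le1$ everywhere.

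It follows that $Q_v\ge0$ on $B$ and $Q_v\le0$ off $B$. It also follows that $Q(B)\le1/\eta_j$ and $Q(\mathcal X)\ge0$. Hence $\|Q\|_1=2Q(B)-Q(\mathcal X)\le2/\eta_j$. ∎

### B.3 Proof of Theorem 2

Write $R=R(N)$, and let constants depend also on $A$. By Theorem 1, it suffices to show that $\tau,\varepsilon\le CR/N$ and $M\le CR$.

*Case $d\ne\alpha$.* The choice of $J$ gives $R/N\le2^{-J\alpha}\le4R/N$, so $\varepsilon\le CR/N$. Next, $\tau=k^2\sum_j\eta_j$ is a geometric sum.

- If $d<\alpha$, it is at most $C/\sqrt N$.
- If $d>\alpha$, then $2^J\le N^{1/(d+\alpha)}$, and it is at most $C\eta_J\le CN^{-\alpha/(d+\alpha)}$.

In both cases $\tau\le CR/N\le C2^{-j\alpha}$ for all $j\le J$.

Let $p$ be regular, and choose a site $v_B$ in each cell $B$. Telescoping gives $p=\sum_j\sum_{B\in\mathcal P_j}c_{j,B}\mathbf 1_B$. The root coefficient is $p_{v_{\mathcal X}}$, and every other coefficient is $p_{v_B}-p_{v_{B'}}$, where $B'$ is the parent of $B$. Regularity yields

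$$
|c_{j,B}|\le4A2^{-j\alpha}+\tau\le C2^{-j\alpha}.
$$

By Lemma 2,

$$
M\le C\sum_j\frac{2^{j(d-\alpha)}}{\eta_j}=CN\sum_j\eta_j\le CR .
$$

*Case $d=\alpha$.* Replace each type $x$ by $\xi(x)$, and define a reward on tuples from $[0,1]$ by

$$
\bar r(\mathbf a)=\sup_{\mathbf x}\Big(r(\mathbf x)-A\sum_i|a_i-\xi(x_i)|\Big)^+ .
$$

By (3), $\bar r$ agrees with $r$ on images of tuples. It also satisfies (3) for the metric $A|a-b|$. The replacement does not decrease the LP value, so we may run Algorithm 1 on this instance. The sites are the midpoints of the $q$ intervals, and $\varepsilon=A/q\le CR/N$.

The eigenvalues of $\Delta$ are $4\sin^2(\pi i/2q)\ge4i^2/q^2$ for $0\le i<q$. Its orthonormal cosine eigenvectors have squared entries at most $2/q$. By (5),

$$
K_{vv}\le\frac2R\sum_{i=0}^{q-1}\frac1{\sqrt{1+4i^2}}\le\frac{C\ln(eN)}R=\frac{CR}N .
$$

Thus $\tau\le CR/N\le C/q$. A regular $p$ therefore has entries of size at most $C$, and neighboring entries differ by at most $C/q$. Consequently

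$$
\|K^{-1}p\|_1^2\le q\,\|K^{-1}p\|^2=qR^2\,p^\top(\Delta+q^{-2}I)p\le CR^2 .\qquad∎
$$

## Appendix C. Proofs for Section 5

We use one observation repeatedly. Suppose that $u$ is dual feasible on a finite set of types, and that the constraint of $\mathbf x$ is tight. Replace $x_i$ by any type $y$ of that set. Feasibility for the new tuple and Assumption 1 give

$$
u(y)\ge u(x_i)+\langle g_i(\mathbf x),y-x_i\rangle-\|y-x_i\|^\alpha.\tag{9}
$$

By complementary slackness, the constraint of every template is tight.

### C.1 Proof of Lemma 3

Tuples of length one give $u\ge0$. Tightness of the templates then gives $u(x_s)\le1$, so $|F|\le C$.

Fix slots $s,s'$ and a type $y$. Put

$$
a=\|x_s-x_{s'}\|,\qquad b=\|g_s-g_{s'}\|,\qquad e=\|y-x_s\|.
$$

Apply (9) at the slot $s$ to bound $u(x_{s'})$, and use $\|y-x_{s'}\|\le a+e$. This gives

$$
\begin{aligned}
&u(x_{s'})+\langle g_{s'},y-x_{s'}\rangle-\|y-x_{s'}\|^\alpha\\
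&\qquad\ge u(x_s)+\langle g_s,y-x_s\rangle-a^\alpha-b(a+e)-(a+e)^\alpha\\
&\qquad\ge F(y,s)-\ell(s,s').
\end{aligned}
$$

The last step uses $(a+e)^\alpha\le2a^\alpha+2e^\alpha$, and Young's inequality in the form $b(a+e)\le a^\alpha+e^\alpha+2b^{\alpha/(\alpha-1)}$.

Sum this inequality over $i$, with $y=y_i$, $s=s_i$ and $s'=(\mathbf x,i)$. Since $\sum_iu(x_i)=r(\mathbf x)$, Assumption 1 shows that the sum of the left sides is at most $r(\mathbf y)$. ∎

### C.2 Proof of Lemma 4

Keep the notation $a,b$. Adding (9) for $s$ and for $s'$ gives

$$
\langle g_s-g_{s'},x_s-x_{s'}\rangle\ge-2a^\alpha .
$$

For $h>0$, set $\zeta_h(s)=x_s+\frac14h^{2-\alpha}g_s$. We claim that

$$
\|\zeta_h(s)-\zeta_h(s')\|\le h\quad\Longrightarrow\quad a\le2h\ \text{ and }\ b\le12h^{\alpha-1}.\tag{10}
$$

Taking the inner product with $x_s-x_{s'}$ gives $ha\ge a^2-\frac12h^{2-\alpha}a^\alpha$. If $a\ge h$, the right side is at least $a^2/2$. So $a\le2h$ in all cases. The triangle inequality then gives $\frac14h^{2-\alpha}b\le h+a\le3h$, which proves (10).

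*Case $d\ne\alpha$.* For $1\le j\le J$, take $h=2^{-j}$. The points $\zeta_h(s)$ lie in $[-\frac14,\frac54]^d$, which splits into at most $C2^{jd}$ cubes of diameter at most $h$. Choose one slot from each occupied cube, and let $\sigma_j$ send each slot to the one chosen in its cube.

Let $\mathcal P_j$ consist of the fibers of $\sigma_j\circ\sigma_{j+1}\circ\dots\circ\sigma_J$, and let $\mathcal P_0=\{\mathcal S\}$. These partitions are nested, and $|\mathcal P_j|\le C2^{jd}$.

Sum (10) along the composition. Both series are geometric because $\alpha>1$. So two slots in one cell of $\mathcal P_j$ have $a\le C2^{-j}$ and $b\le C2^{-j(\alpha-1)}$, and this is also true for $j=0$. Hence $\ell(s,s')\le A2^{-j\alpha}$ for a suitable constant $A$.

For $s\ne s'$, let $D(s,s')=A2^{-j\alpha}$, where $j\le J$ is the last level at which $s$ and $s'$ share a cell. This is an ultrametric with the required properties.

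*Case $d=\alpha=2$.* Now $\zeta=\zeta_h$ does not depend on $h$. Letting $h$ decrease to $\|\zeta(s)-\zeta(s')\|$ in (10) gives $\ell(s,s')\le C\|\zeta(s)-\zeta(s')\|^2$. Rescale the curve of Fact 3 to fill $[-\frac14,\frac54]^2$, and let $\xi(s)$ be a preimage of $\zeta(s)$. Then $D(s,s')=A|\xi(s)-\xi(s')|$ dominates $\ell$ for a suitable constant $A$. ∎

### C.3 A Uniform Deviation Bound

Let $\mathcal F$ consist of the finite maxima of functions on $[0,1]^d$ of the form

$$
y\mapsto\beta+\langle g,y-x\rangle-3\|y-x\|^\alpha,\qquad \beta\in\mathbb R,\quad\|g\|\le1,\quad x\in[0,1]^d .
$$

Write $\|\nu-\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d(\nu-\mu)|$, and let $\theta=\min\{\frac12,\frac\alpha{d+\alpha}\}$.

**Lemma 6.** If $\nu$ is the empirical distribution of a sample of length $t$ from $\mu$, then $\mathbb E\|\nu-\mu\|_{\mathcal F}\le Ct^{-\theta}$.

*Proof.* Every $f\in\mathcal F$ is $C$-Lipschitz, and we may normalize $f(0)=0$. The gradient of $\|\cdot\|^\alpha$ is $(\alpha-1)$-Hölder. So for each $x$, the gradient $\gamma_x$ of a function attaining the maximum at $x$ satisfies $\|\gamma_x\|\le C$ and

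$$
f(y)\ge f(x)+\langle\gamma_x,y-x\rangle-C_1\|y-x\|^\alpha\qquad\text{for all }y,
$$

for a constant $C_1$. For $h\in(0,1]$, define

$$
f_h(y)=\sup_x\big\{f(x)+\langle\gamma_x,y-x\rangle-C_1h^{\alpha-2}\|y-x\|^2\big\}.
$$

Since $a^\alpha\le h^\alpha+h^{\alpha-2}a^2$ for all $a\ge0$, we have $f\le f_h\le f+C_1h^\alpha$. The function $h^{2-\alpha}f_h+C_1\|\cdot\|^2$ is convex, bounded by $C$, and $C$-Lipschitz. Fact 1 at accuracy $h^2$ therefore yields a $Ch^\alpha$-cover of the normalized class, of size $\exp(Ch^{-d})$. That is, $\ln\mathcal N(\epsilon)\le C\epsilon^{-d/\alpha}$.

Apply Fact 2 with $\epsilon_0=t^{-\theta}$. The integral term is of order $t^{-1/2}$ if $d<2\alpha$, of order $t^{-1/2}\ln(et)$ if $d=2\alpha$, and of order $t^{-1/2}\epsilon_0^{1-d/(2\alpha)}$ if $d>2\alpha$. Each is $O(t^{-\theta})$. ∎

### C.4 Proof of Lemma 5

*Independence.* Condition on $\mu$ and the first $N$ agents, so that $Y_1,\dots,Y_n$ are exchangeable. Tickets issued after time $t$ depend on $Y_1,\dots,Y_t$ only through $\nu_t$. So given $\nu_t$ and all later types and tickets, $Y_t$ has law $\nu_t$, and $(Y_t,S_t)$ has law $\Gamma_t$.

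In particular, $S_t$ has law $\pi$ given $S_{t+1},\dots,S_n$. This proves the first claim. It also shows that $\mathbb E F(Y_t,S_t)=\mathbb E\,\mathrm{OT}(\nu_t)$, where $\mathrm{OT}(\nu)$ is the maximum of $\int F\,d\Gamma$ over couplings $\Gamma$ of $\nu$ and $\pi$.

*Comparison with the template.* By LP duality,

$$
\mathrm{OT}(\nu)=\min_{\beta\in\mathbb R^{\mathcal S}}\Big\{\int\max_s\big(F(y,s)-\beta_s\big)\,d\nu(y)+\sum_s\pi(s)\beta_s\Big\}.
$$

The integrand lies in $\mathcal F$, so $\mathrm{OT}(\nu_t)\ge\mathrm{OT}(\hat\mu)-\|\nu_t-\hat\mu\|_{\mathcal F}$. Coupling each slot $s$ with $x_s$ gives $\mathrm{OT}(\hat\mu)\ge\int u\,d\hat\mu=\mathrm{LP}(\hat\mu)$.

*Comparison with the population.* Write the dual of $\mathrm{LP}(\hat\mu)$ over the support of $\mu$. Among its optimal solutions, all of which are non-negative, choose $u'$ with the least sum of coordinates. Every type $x$ in the support then appears in a tight constraint, since otherwise $u'(x)$ could be lowered. By (9), there are vectors $g_x$ of norm at most $1$ such that

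$$
u'(y)=\max_x\big\{u'(x)+\langle g_x,y-x\rangle-3\|y-x\|^\alpha\big\}
$$

on the support of $\mu$. So $u'$ agrees there with a member of $\mathcal F$, and

$$
\mathrm{LP}(\mu)\le\int u'\,d\mu\le\mathrm{LP}(\hat\mu)+\|\hat\mu-\mu\|_{\mathcal F}.
$$

Given only $\mu$, both $\hat\mu$ and $\nu_t$ come from samples without replacement. Lemma 6 yields

$$
\mathbb E[F(Y_t,S_t)\mid\mu]\ge\mathrm{LP}(\mu)-C(N^{-\theta}+t^{-\theta}).
$$

Sum over $t\le n$, and use $N^{1-\theta}\le R(N)$. ∎

### C.5 Proof of Theorem 3

It remains to prove (2) for $\alpha>1$. Condition first on $\mu$ and the first $N$ agents.

In the surrogate market, put weight $z_{\mathbf x}$ on the tuple of slots of each template $\mathbf x$. This is feasible for $\pi$ and has value $\sum_{\mathbf x}z_{\mathbf x}|\mathbf x|/k=1/k$. By Lemmas 4 and 5, Theorem 2 applies to the tickets. The expected surrogate reward is therefore at least $n/k-CR(N)$.

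Let $W$ be the number of unmatched agents among the $n$ arrivals. The surrogate reward equals $\frac1k\big(n-W-\sum\delta(\mathbf s)\big)$, where the sum is over the matches made. Hence

$$
\mathbb E\Big[W+\sum\delta(\mathbf s)\Big]\le CR(N).
$$

A match with types $\mathbf y$ and tickets $\mathbf s$ earns at least $\sum_iF(y_i,s_i)-C\delta(\mathbf s)$. If $\delta(\mathbf s)<1$, this follows from Lemma 3 and $D\ge\ell$. If $\delta(\mathbf s)=1$, it follows from $r\ge0$ and $|F|\le C$. The true reward in these $n$ periods is thus at least

$$
\sum_{t=1}^nF(Y_t,S_t)-C\Big(W+\sum\delta(\mathbf s)\Big).
$$

Taking expectations given $\mu$ and applying Lemma 5 proves (2). ∎

## Appendix D. Proof of Theorem 4

Only pairs earn rewards below. Each instance satisfies Assumption 1 once its rewards are multiplied by a small constant, which we suppress. Note that $\mathrm{OPT}_t\ge\mathrm{ALG}_t$ on every sample path.

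**Part 1.** Take three separated, equally likely types $a,b,c$. A pair $\{a,b\}$ earns $1$, a pair $\{a,c\}$ earns $1/2$, and other pairs earn nothing. Let $N_a(t),N_b(t),N_c(t)$ count the arrivals, let $n=\lfloor T/2\rfloor$, and let $Z$ be the number of $\{a,c\}$ pairs formed by time $n$.

By the central limit theorem, the event

$$
E=\big\{\sqrt n\le N_a(n)-N_b(n)\le2\sqrt n,\quad N_c(n)\ge\sqrt n\big\}
$$

has probability bounded away from zero. On $E$ we have $\mathrm{OPT}_n\ge N_b(n)+\sqrt n/2$ and $\mathrm{ALG}_n\le N_b(n)+Z/2$. The gap at time $n$ is then at least $(\sqrt n-Z)^+/2$.

Given any history in $E$, the event $N_a(2n)\le N_b(2n)$ also has probability bounded away from zero. On that event, $\mathrm{OPT}_{2n}=N_a(2n)$ and $\mathrm{ALG}_{2n}\le N_a(2n)-Z/2$. Since $(\sqrt n-Z)^++Z\ge\sqrt n$, the expected gaps at times $n$ and $2n$ sum to $\Omega(\sqrt n)$.

**A common step for Parts 2 and 3.** In both instances an eligible pair earns $\lambda$ minus a non-negative cost, where $\lambda\ge1$, and other pairs earn nothing. Let $W_t$ count the agents who have arrived by time $t$ and have not been matched in an eligible pair by then. Let $L_t$ be the total cost of the eligible pairs formed by then. Thus

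$$
\mathrm{ALG}_t=\lambda(t-W_t)/2-L_t .
$$

Define

$$
\Xi=W_T+L_T+\frac1T\sum|t-t'|,
$$

where the sum is over the arrival times of the eligible pairs formed by time $T$. The earlier member of a pair is counted in $W$ at least until its partner arrives, so $\sum|t-t'|\le\sum_{t\le T}W_t$. Hence $\mathbb E\,\Xi\le4\max_{t\le T}\mathbb E[W_t/2+L_t]$. If $\mathbb E\,\mathrm{OPT}_t\ge\lambda t/2-e_T$ for all $t\le T$, it follows that

$$
\mathrm{Reg}_T\ge\tfrac14\,\mathbb E\,\Xi-e_T.\tag{11}
$$

**Part 2.** Let the types be uniform on $[0,1]^d$. Every pair is eligible, and $r(x,y)=d-\|x-y\|^\alpha$. For $\alpha=2$ this is a polynomial.

Order $t$ agents along the curve of Fact 3 and pair consecutive ones. By concavity of $a\mapsto a^{\alpha/d}$, the total cost is at most $Ct^{1-\alpha/d}$. So we may take $e_T=CT^{1-\alpha/d}$.

Let $\epsilon=(2^{d+2}T)^{-\alpha/(d+\alpha)}$. Call agent $t$ *isolated* if no other agent $t'\le T$ has both $|t-t'|\le\epsilon T$ and $\|X_t-X_{t'}\|^\alpha\le\epsilon$. By a union bound, an agent fails to be isolated with probability at most $2\epsilon T\cdot2^d\epsilon^{d/\alpha}=1/2$.

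Each isolated agent contributes at least $\epsilon/2$ to $\Xi$, whether or not it is paired. So $\mathbb E\,\Xi\ge\epsilon T/4$, which is of order $T^{d/(d+\alpha)}$. Since $1-\alpha/d<d/(d+\alpha)$, the claim follows from (11).

**Part 3.** Each agent has a uniform color $\sigma\in\{0,1\}$ and an independent uniform position $y\in[0,1]$, encoded as the type $(2\sigma+y)/3$. Pairs of different colors are eligible and earn $1-|y-y'|$. Dropping surplus agents of the majority color at random, and matching the rest in sorted order, shows that we may take $e_T=C\sqrt T$.

Let $\vartheta_1<\dots<\vartheta_T$ be the order statistics of $T$ fresh uniform variables. Then $\sum_t\mathbb E|\vartheta_t-t/T|\le C\sqrt T$. As a set, the points $(y_t,\vartheta_t)$ are independent and uniform in the unit square, with independent fair colors.

Let $\Sigma$ be the surplus of the majority color, so that $\mathbb E\Sigma\le\sqrt T$. Delete $\Sigma$ random points of that color. Keep the policy's surviving eligible pairs, and match the remaining points arbitrarily across colors. At most $W_T+\Sigma$ points need this last step. The result is a red-blue perfect matching of length at most

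$$
\Xi+\Sigma+\sum_t|\vartheta_t-t/T|.
$$

With probability tending to one, at least $T/4$ points of each color remain. Fact 4 therefore gives $\mathbb E\,\Xi\ge c\sqrt{T\ln T}-C\sqrt T$, and (11) completes the proof. ∎
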